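# Minimum ANF Formulas are Hard to Reconstruct, Even in Constant Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Kayal and Qiao gave a polynomial time algorithm which, from blackbox access to a *random* arithmetic formula of size $s$ in alternating normal form (ANF), finds an equivalent ANF formula of size at most $s$. We prove three limits on this guarantee in characteristic zero.

First, it cannot hold in the worst case unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Deciding whether a polynomial has an ANF formula of size $s$ is NP-hard, even if the polynomial has only 48 variables and all its coefficients are listed.

Second, the known failure rate is close to optimal when the number of variables is $n=2s$ and the coefficients come from $S=\{-2^s,\dots,2^s\}$. A rate of $|S|^{-n/2}$ is achievable, whereas $|S|^{-n\log^{2+\varepsilon}s}$ would refute the randomized exponential time hypothesis.

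Third, unconditionally, there are explicit 48-variate polynomials with ANF formulas of size $s$ over $\mathbb Q$ for which every such formula contains a constant of $2^{\Omega(\sqrt s)}$ bits.

All three results follow from a rigidity theorem for products of $2\times2$ matrices of quadratic forms.

## 1 Introduction

When a random formula can be recovered from its values, is the randomness really needed? It might only be a convenience of the analysis, with the degenerate cases waiting for a more careful algorithm. This seems especially plausible when the number of variables is constant, since every intermediate polynomial can then be written out in full. We show that for formulas in alternating normal form the degenerate cases are intractable even there.

**Formulas in normal form.** An ANF formula of product-depth 0 is an affine form in $X_1,\dots,X_n$. One of product-depth $\Delta$ is an expression $\phi_1\phi_2+\phi_3\phi_4$, where the *grandchildren* $\phi_i$ are ANF formulas of product-depth $\Delta-1$. Its *size* is the number of leaves, $s=4^\Delta$. Its subformulas of product-depth 1 are its *bottom gates*. Minimum ANF size is polynomially related to ordinary formula size, up to a factor of $n$.

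**Reconstruction in the average case.** Choose every coefficient of every leaf uniformly and independently from a finite set $S$. Gupta, Kayal and Qiao [GKQ14, Theorem 1] recover an equivalent ANF formula of size at most $s$ in polynomial time, except for an $n^2s^{O(1)}/|S|$ fraction of formulas. The core of their algorithm handles polynomials in about 128 variables, given by their coefficients.

They expect that no worst-case algorithm exists, and conjecture that formula minimization is NP-hard [GKQ14, Conjecture 70]. They also suggest that the failure rate decreases exponentially in $n$ [GKQ14, Remark 68].

**Previous works.** Medini and Shpilka [MS21] observed that the algorithm of [GKQ14] succeeds whenever the linear parts of the leaves are linearly independent. For $n\ge 2s$, this bounds its failure rate by
$$\sum_{i=0}^{s-1}|S|^{-(n-i)}\le |S|^{-n/2}.\tag{1}$$
There are related algorithms for orbits of read-once formulas [GST23] and for random branching programs of low width [KNS19].

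NP-hardness is known for tensor rank [Hås90], Waring rank [Shi16], the general affine projection problem [Kay12], and equivalence to a sparse polynomial [BDSS24]. All these reductions use a growing number of variables. For Boolean formulas, minimization is $\Sigma_2^{\mathsf P}$-complete when the input is a formula [BU08], and is hard under the exponential time hypothesis (ETH) when the input is a truth table [Ila21]. We know of no published hardness result for ANF formulas, in any number of variables.

**Our contribution.** A *proper reconstruction algorithm* receives $n$, $s$ and a blackbox for an ANF formula of size $s$ with integer coefficients. It must find an equivalent ANF formula of size at most $s$. It may be randomized, and we count bit operations.

To avoid charging for square roots, we ask it only for the quadratic polynomials at the bottom gates, with rational coefficients. Such an answer can be checked in randomized polynomial time, by rank computations and an identity test. The algorithm *fails* on a formula if it is correct on that formula with probability less than $2/3$.

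**Theorem 1.** *Fix a field $\mathbb F$ of characteristic 0 and any $n\ge48$. Given $s$ and the full coefficient list of a polynomial $f\in\mathbb Z[X_1,\dots,X_n]$ of degree at most $\sqrt s$, it is NP-hard to decide whether $f$ has an ANF formula of size at most $s$ over $\mathbb F$.*

*Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no proper reconstruction algorithm succeeds on all $n$-variate ANF formulas in time polynomial in their size and bit-length.*

The exponent in (1) can be improved by at most a polylogarithmic factor, assuming randomized ETH. This hypothesis says that, for some $c>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{cN})$.

**Theorem 2.** *Fix $\varepsilon>0$, and let $n=2s$ and $S=\{-2^s,\dots,2^s\}$. Suppose that a proper reconstruction algorithm runs in time $s^{O(1)}$ and, for all large $s$, fails on at most an $|S|^{-n\omega(s)}$ fraction of the ANF formulas with these parameters.*

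1. *If $\omega(s)=s^\varepsilon$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *If $\omega(s)=\log^{2+\varepsilon}s$, then randomized ETH is false.*

Our last result needs no hypothesis: a minimum formula may be too long to write down.

**Theorem 3.** *Let $s\ge16$ be a power of 4 and let $N=2^{\sqrt s/4}$. In time $s^{O(1)}$ one can list the coefficients of polynomials $f_s,g_s\in\mathbb Z[X_1,\dots,X_{48}]$ with the following properties.*

1. *$f_s$ has an ANF formula of size $s$ over $\mathbb Z$. Every ANF formula of size at most $s$ for it over $\mathbb Q$ has a coefficient of bit-length $\Omega(N)$.*
2. *$g_s$ has an ANF formula of size $s$ over $\mathbb Q(2^{1/N})$. Every ANF formula of size at most $s$ for it over $\overline{\mathbb Q}$ has a coefficient of degree at least $N^{1/196}$ over $\mathbb Q$.*

**Remark 4.**

1. **The size bound.** The theorems concern output of size at most $s$, which is the guarantee of [GKQ14]. The polynomials in Theorems 1 and 3 have easily constructed ANF formulas of size $4s$. We prove no larger gap, and no hardness for unrestricted formulas.
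2. **The parameters.** We have not optimized the number 48. The proof of Theorem 2 needs a superpolynomially large set $S$.

## 2 Basic Idea and Approach

Our hard polynomials have the form
$$f=u\,M_1M_2\cdots M_k\,v.$$
Here $u$ and $v$ are constant vectors, each $M_i$ is a $2\times2$ matrix of quadratic forms, and $k$ is a power of 2. Cutting the product in the middle writes $f$ as a sum of two products. Repeating this gives an ANF formula, provided that every quadratic form reached at the end has rank at most 4.

Before cutting, one may insert $GG^{-1}$ for any invertible constant matrix $G$. Up to scaling, this is a choice of two distinct points of the projective line. The rank conditions constrain the points chosen at neighbouring cuts. We arrange that $\infty$ is always allowed, while the other point must follow a prescribed relation, such as "add 0 or $w_i$" or "square". A formula then has to contain a solution of a Subset Sum instance, or a doubly exponential number.

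The work lies in showing that every ANF formula for $f$ arises in this way. There are three questions to answer.

**(Q1) Other decompositions.** If $f=g_1g_2+g_3g_4$, must the $g_i$ lie in the span of the four polynomials at the middle cut?

**(Q2) Mixing the halves.** Can some $g_i$ combine polynomials from both sides of that cut?

**(Q3) Few variables.** The matrices must share a constant number of variables. How do we rule out accidental identities?

**Tackling Q1.** We start from the observation of [GKQ14] that the common zeros of the $g_i$ are singular points of $f$. For a random formula they are the whole top-dimensional part of the singular locus. For our $f$ that part has $\binom k2$ components, one for each pair of matrices, and a decomposition selects some of them. We show that a pair from the same half gives a component whose degree is too large to be selected.

**Tackling Q2.** As in [GKQ14], a mixed combination has too few singular points to be computed by a grandchild.

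**Tackling Q3.** It suffices that any *seven* of the matrices use independent linear forms. We show that every large component contains a point where at most six matrices vanish and all the others are invertible. To lowest order at that point, $f$ is a short product in disjoint variables.

Several ingredients have earlier relatives. Gesmundo [Ges16] described the singular locus of the trace of a product of matrices of distinct variables. Singular loci and degree bounds are used against branching programs in [Kum19, GGIL22]. The freedom to change bases inside a matrix product is central to [KNS19]. Forcing large numbers by repeated squaring is folklore.

**Organization.** Section 3 fixes notation and Section 4 provides two geometric tools. Section 5 proves the rigidity theorem, and Section 6 deduces Theorems 1–3.

## 3 Preliminaries

### 3.1 Notations

We work over an algebraically closed field $\mathbb K$ of characteristic 0. A *form* is a homogeneous polynomial. Let $\mathcal A_\Delta$ be the set of forms computed by ANF formulas of product-depth $\Delta$ whose leaves are linear forms. Thus $\mathcal A_1$ consists of the quadratic forms of rank at most 4.

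Homogenizing the leaves shows that $f$ has an ANF formula of product-depth $\Delta$ exactly when its homogenization to degree $2^\Delta$ lies in $\mathcal A_\Delta$. Smaller formulas can be padded using $f=f\cdot1+0\cdot0$. Additional variables never help, since they can be set to zero. We therefore work with forms, and set $X_0=1$ at the end.

### 3.2 Summary of concepts from algebraic geometry

All zero sets $V(I)$ are affine. A *cone* is the zero set of a collection of forms of positive degree. Its components are cones and contain the origin, and its degree is that of the corresponding projective set.

The *multiplicity* of a component of $V(I)$ is the length of $\mathbb K[\mathbf X]/I$ localized at that component. If $I\subseteq I'$, a common component has at least as large a multiplicity for $I$ as for $I'$. The following facts are standard [Eis95, Har77].

**Fact 5.**

1. *If $W$ is irreducible, every component of $W\cap V(g_1,\dots,g_c)$ has dimension at least $\dim W-c$. Every component of a fibre of a morphism $W\to W'$ has dimension at least $\dim W-\dim W'$.*
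2. *For any morphism of varieties, the local dimension of the fibre is upper semicontinuous on the source.*
3. *If a form $g$ does not vanish on an irreducible cone $Y$, the components of $Y\cap V(g)$ have total degree at most $\deg g\cdot\deg Y$.*
4. *Suppose that forms $g_1,\dots,g_c$ define a cone of codimension $c$ (a complete intersection). Then they are algebraically independent, and the degrees of the components, weighted by multiplicity, sum to $\prod_i\deg g_i$. The ideal is radical if all multiplicities are 1. The cone is irreducible if the differentials $dg_i$ are independent outside a set of codimension at least $c+2$.*

The last assertion holds because Serre's criterion makes the cone normal, and cones are connected.

Let $J(f)$ be the ideal generated by the first partial derivatives of $f$, and let $\operatorname{Sing}(f)=V(J(f))$. When $\operatorname{codim}\operatorname{Sing}(f)\ge4$, let $\nu(f)$ be the number of components of codimension 4, counted with multiplicity. The next observations follow by differentiation and are used throughout [GKQ14].

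**Fact 6.** *If $f=g_1g_2+g_3g_4$ for forms $g_i$ of positive degree, then $J(f)\subseteq\langle g_1,\dots,g_4\rangle$, so $\operatorname{codim}\operatorname{Sing}(f)\le4$. Likewise, a reducible form has a singular locus of codimension at most 2. For a sum of variable-disjoint forms of degree at least 2, the codimensions of the singular loci add.*

## 4 Two geometric tools

### 4.1 Counting the components through a point

Write $\operatorname{in}_P(g)$ for the lowest-degree nonzero homogeneous part of $g(P+\mathbf X)$. For an ideal $I$, let $\operatorname{in}_P(I)$ be generated by these parts of its elements.

**Lemma 7.** *Let $f^0=\operatorname{in}_P(f)$, and suppose that $\operatorname{codim}\operatorname{Sing}(f^0)\ge4$. Then every component of $\operatorname{Sing}(f)$ through $P$ has codimension at least 4. Counted with multiplicity, at most $\nu(f^0)$ of them have codimension 4.*

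*Proof.* Each nonzero partial derivative of $f^0$ is the lowest part of the corresponding derivative of $f$. Hence $J(f^0)\subseteq\operatorname{in}_P(J(f))$.

Take a chain of ideals
$$J(f)=I_0\subset I_1\subset\dots\subset I_r=\mathbb K[\mathbf X],\qquad I_a/I_{a-1}\cong\mathbb K[\mathbf X]/\mathfrak p_a,$$
with each $\mathfrak p_a$ prime. The prime of a component occurs as many times as its multiplicity.

The module $\operatorname{in}_P(I_a)/\operatorname{in}_P(I_{a-1})$ is the associated graded module of $I_a/I_{a-1}$, for the filtration induced by the $\mathfrak m_P$-adic filtration of $\mathbb K[\mathbf X]/I_{a-1}$. This filtration is stable by the Artin–Rees lemma. So the module has dimension $\dim V(\mathfrak p_a)$ whenever $P\in V(\mathfrak p_a)$.

These modules are successive subquotients of $\mathbb K[\mathbf X]/J(f^0)$, which proves the codimension bound. Each one of codimension 4 has positive length at some codimension 4 component of $\operatorname{Sing}(f^0)$. Additivity of length gives the count. □

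### 4.2 Finding a good point on a large cone

**Definition 8.** Let $\mathbf z_1,\dots,\mathbf z_k$ be 7-tuples of linear forms in $X_0,\dots,X_{48}$. They are *seven-wise independent* if the forms in any seven or fewer tuples are linearly independent.

By the Vandermonde determinant, an example for every $k$ is
$$\mathbf z_i=(\lambda_{7i-6},\dots,\lambda_{7i}),\qquad \lambda_a=\sum_{j=0}^{48}a^jX_j.\tag{2}$$
For $T\subseteq[k]$, let $\Lambda_T$ be the subspace on which $\mathbf z_i=0$ for all $i\in T$.

**Lemma 9.** *Let $k\ge2$, let $\mathbf z_1,\dots,\mathbf z_k$ be seven-wise independent, and let $D_1,\dots,D_k$ be nonzero forms in seven variables. Let $W\subseteq\mathbb K^{49}$ be an irreducible cone of codimension at most 4. Then there are a set $T\supseteq\{1,k\}$ with $|T|\le6$ and a point $P\in W\cap\Lambda_T$ such that $D_j(\mathbf z_j(P))\ne0$ for all $j\notin T$.*

*Proof.* Call a set $T\supseteq\{1,k\}$ of size at most 7 *large* if
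$$\dim(W\cap\Lambda_T)\ge43-6|T|.$$
The set $\{1,k\}$ is large, since $45-14=43-12$. No set of size 7 is large, since then $\Lambda_T=\{0\}$. Let $T$ be a maximal large set, and let $W'$ be a component of $W\cap\Lambda_T$ of maximum dimension.

Suppose that $D_j(\mathbf z_j)$ vanishes on $W'$ for some $j\notin T$. Then $\mathbf z_j$ maps $W'$ into the six-dimensional set $V(D_j)$. The fibre over 0 contains the origin, so it has dimension at least $\dim W'-6$. This makes $T\cup\{j\}$ large, a contradiction. Hence a general point of $W'$ is as required. □

## 5 Rigidity of products of $2\times2$ matrices

### 5.1 Blocks

Throughout, $u$ is a nonzero row vector and $v$ a nonzero column vector in $\mathbb K^2$.

**Definition 10.** A *block* is a $2\times2$ matrix $M$ of quadratic forms in $Z_1,\dots,Z_7$ such that $uMv$ has rank at least 4 for all $u,v$, and rank at least 5 for some $u,v$. The vector $u$ is *tame* for $M$ if $uMv$ has rank at least 5 for some $v$. Tame columns are defined symmetrically.

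A general vector is tame. Transposing a block, or multiplying it by an invertible constant matrix, gives a block.

**Lemma 11.** *Let $M$ be a block. Then $\det M\ne0$. For every $u$, the set $V(uM)$ is a complete intersection of codimension 2, and the map $uM:\mathbb K^7\to\mathbb K^2$ has dense image. If $u$ is tame, then $V(uM)$ is irreducible, and the two entries of $uM$ have independent differentials at its general point.*

*Proof.* Every $uMv$ is a nonzero irreducible form. If $M_{11}M_{22}=M_{12}M_{21}$, then $M_{11}$ is proportional to $M_{12}$ or $M_{21}$. Some $uMv$ is then zero, which is impossible. Similarly, the two entries of $uM$ are irreducible and not proportional. They therefore form a complete intersection and are algebraically independent.

Their differentials are dependent exactly on the union over $v$ of the kernels of the quadratic forms $uMv$. Suppose that $u$ is tame. Then finitely many points $[v]\in\mathbb P^1$ give a kernel of codimension 4, and the others give kernels of codimension at least 5. The union has codimension at least 4, so Fact 5(4) applies. □

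**The Situation.** Let $M_i=M_i(\mathbf z_i)$ be blocks evaluated at 7-tuples of linear forms, and put
$$f=uM_1\cdots M_kv,\qquad L_i=uM_1\cdots M_i,\qquad R_i=M_i\cdots M_kv.\tag{3}$$
In particular $L_0=u$ and $R_{k+1}=v$. Call $f$ *tame* if $k\ge2$, $u$ is tame for $M_1$, and $v$ is tame for $M_k$. In the notation for ideals and zero sets, a vector stands for its two entries.

### 5.2 The variable-disjoint case

**Lemma 12.** *Suppose that the $\mathbf z_i$ are disjoint tuples of variables. Then $\operatorname{codim}\operatorname{Sing}(f)\ge4$. If $f$ is tame, then $\nu(f)\le\binom k2$.*

*Proof.* We divide the singular points into two types.

**Case I: $L_{i-1}\ne0$ and $R_{i+1}\ne0$ for some $i$.** Differentiating in $\mathbf z_i$ shows that $\mathbf z_i$ lies in the kernel of the quadratic form $L_{i-1}M_iR_{i+1}$. Once the other variables are fixed, this imposes at least four independent conditions. So these points form a set of codimension at least 4.

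By Lemma 11, $L_{i-1}$ takes a dense set of values if $i>1$, and so does $R_{i+1}$ if $i<k$. They depend on disjoint variables. If $f$ is tame, the quadratic form therefore has rank at least 5 for general values of the other variables. The points of Case I then form a set of codimension at least 5.

**Case II: for every $i$, $L_{i-1}=0$ or $R_{i+1}=0$.** Taking $i=k$ gives $L_{k-1}=0$. Let $p$ be least with $L_p=0$. Taking $i=p$ gives $R_{p+1}=0$, so the largest $q$ with $R_q=0$ satisfies $p<q\le k$. The point lies in
$$E_{pq}=\{L_{p-1}\ne0,\ L_p=0\}\times\mathbb K^{7(q-p-1)}\times\{R_q=0,\ R_{q+1}\ne0\}.$$

Project the first factor to the irreducible set $\{L_{p-1}\neq0\}$ by forgetting $\mathbf z_p$. By Lemma 11, all fibres have codimension 2. Every component of the factor has codimension at most 2, so it has codimension exactly 2 and dominates the base. If $f$ is tame, the general fibre is irreducible, and hence so is the factor. The same holds for the last factor. Thus $E_{pq}$ has codimension 4, and it is irreducible if $f$ is tame.

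It remains to bound multiplicities when $f$ is tame. Write $f=L_pBR_q$ with $B=M_{p+1}\cdots M_{q-1}$. At a general point of $E_{pq}$, the matrix $B$ is invertible, and the four entries of $L_p,R_q$ vanish and have independent differentials. The Hessian of $f$ there has rank 4. Since the Hessian is the Jacobian matrix of the generators of $J(f)$, the closure of $E_{pq}$ has multiplicity 1. □

### 5.3 The singular locus in 49 variables

For the rest of Section 5, the tuples $\mathbf z_i$ are only seven-wise independent. We apply Lemma 9 with $D_j=\det M_j$.

At the resulting point $P$, the form $\operatorname{in}_P(f)$ is obtained by freezing each $M_j$ with $j\notin T$ at its invertible value $M_j(P)$. Absorb each frozen matrix into the nearest unfrozen block on its left. After a change of coordinates, this is a product of $|T|$ variable-disjoint blocks. Because $1,k\in T$, it is tame whenever $f$ is.

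**Proposition 13.** *Let $f$ be tame. Then $\operatorname{Sing}(f)$ has codimension 4. It has exactly $\binom k2$ components $W_{pq}$ of that codimension, indexed by $1\le p<q\le k$, and each has multiplicity 1. Moreover:*

1. *On $W_{pq}$, the vector $L_i$ vanishes identically iff $i\ge p$, the vector $R_i$ iff $i\le q$, and $\det M_i$ iff $i\in\{p,q\}$.*
2. *$\langle L_p,R_q\rangle$ is a radical complete intersection whose components are the $W_{p'q'}$ with $p'\le p$ and $q'\ge q$.*
3. *$\deg W_{pq}=16(2p-1)(2(k-q)+1)$.*

*Proof.* Choose a component $W_{pq}$ of $V(L_p,R_q)$ containing the subspace $\Lambda_{\{p,q\}}$. It has codimension at most 4. Since $f\in\langle L_p,R_q\rangle^2$, we have
$$J(f)\subseteq\langle L_p,R_q\rangle,\tag{4}$$
so $W_{pq}\subseteq\operatorname{Sing}(f)$.

Every $M_j$ with $j\ne p,q$ is invertible at a general point of $\Lambda_{\{p,q\}}$, and hence at a general point of $W_{pq}$. At such a point $L_{p-1}$ and $R_{q+1}$ are nonzero, which forces $\det M_p=\det M_q=0$. This proves part 1 and shows that the $W_{pq}$ are distinct.

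Let $W$ be any component of $\operatorname{Sing}(f)$ of codimension at most 4, and take $T$ and $P$ from Lemma 9. By Lemmas 7 and 12, $W$ has codimension exactly 4. In particular, all the $W_{pq}$ are components of $\operatorname{Sing}(f)$.

The same lemmas allow at most $\binom{|T|}2$ components of codimension 4 through $P$, counted with multiplicity. The $W_{pq}$ with $p,q\in T$ already supply that many, since $P\in\Lambda_T\subseteq\Lambda_{\{p,q\}}$. Hence $W$ is one of them and has multiplicity 1.

Part 2 now follows from (4), part 1 and Fact 5(4). It gives
$$\sum_{p'\le p,\ q'\ge q}\deg W_{p'q'}=16\,p^2(k-q+1)^2.$$
Taking differences in $p$ and in $q$ proves part 3. □

The next lemma answers Q1.

**Lemma 14.** *Let $f$ be tame and $k$ even. Suppose that $p<q\le k/2$ or $k/2<p<q$. Then there is an irreducible cone $Y$ of codimension 3 such that every form of degree $k$ vanishing on $W_{pq}$ vanishes on $Y$.*

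*Proof.* Transposing the product exchanges the two cases, so assume $q\le k/2$.

Let $1\le j\le p$, and let $D$ be a component of $V(L_j)$. Then $\operatorname{codim}D\le2$. The nonempty cone $D\cap V(R_k)$ has codimension at most $\operatorname{codim}D+2$ and lies in $V(L_j,R_k)$. By Proposition 13(2), $D$ has codimension 2 and contains some $W_{p'k}$ with $p'\le j$. By Proposition 13(1), $\det M_q$ does not vanish on $D$. Therefore
$$C_j=\langle L_j,\det M_q\rangle$$
is a complete intersection of codimension 3 and degree $16j^2$. Let $C_0$ be the unit ideal.

Since $C_p\subseteq C_{p-1}$, every component of $V(C_{p-1})$ occurs in $V(C_p)$ with at least the same multiplicity. The remaining components of $V(C_p)$ have total degree at most
$$16p^2-16(p-1)^2=16(2p-1).$$
The cone $W_{pq}$ lies in $V(C_p)$ but not in $V(C_{p-1})$, so it lies in one of these remaining components $Y$.

Suppose that a form of degree $k$ vanishes on $W_{pq}$ but not on $Y$. Then $W_{pq}$ is a component of its zero set on $Y$, and Fact 5(3) gives $\deg W_{pq}\le16(2p-1)k$. This contradicts Proposition 13(3), because $2(k-q)+1>k$. □

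The next one answers Q2.

**Lemma 15.** *Let $1\le j<k$, let $a$ be a nonzero column and let $b$ be a nonzero row. Then $h=L_ja+bR_{j+1}$ satisfies $\operatorname{codim}\operatorname{Sing}(h)\ge5$.*

*Proof.* Otherwise, apply Lemma 9 to a component of codimension at most 4, obtaining $T$ and $P$. Put $t_1=|T\cap[j]|$ and $t_2=|T|-t_1$. Both are positive.

Choose coordinates $\mathbf Y$ centred at $P$ which include the forms in $\mathbf z_i$ for $i\in T$. Give these forms weight $t_2$ if $i\le j$, and weight $t_1$ if $i>j$. Give the other coordinates weight 1. Let $\tau\cdot\mathbf Y$ multiply each coordinate by $\tau$ raised to its weight. Then
$$h_\tau(\mathbf Y)=\tau^{-2t_1t_2}\,h(P+\tau\cdot\mathbf Y)$$
is a polynomial in $\tau$ and $\mathbf Y$.

At $\tau=0$, every matrix outside $T$ is frozen at its invertible value. So $h_0$ is a sum of two products of blocks, all variable-disjoint. By Lemma 12 and Fact 6, $\operatorname{Sing}(h_0)$ has codimension at least 8.

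For $\tau\ne0$, the set $\operatorname{Sing}(h_\tau)$ is isomorphic to $\operatorname{Sing}(h)$, and has codimension at most 4 at the origin. This contradicts Fact 5(2) for the family of these sets over the $\tau$-line. □

### 5.4 Putting everything together

**Theorem 16 (Rigidity).** *Let $f$ be a tame product (3) on seven-wise independent tuples, with $k=2^{\Delta-1}\ge2$. Put $L=L_{k/2}$ and $R=R_{k/2+1}$. Suppose that $f=g_1g_2+g_3g_4$ with all $g_i\in\mathcal A_{\Delta-1}$. Up to the order of the factors, this decomposition is*
$$f=(La_1)(b_1R)+(La_2)(b_2R)$$
*for constant columns $a_1,a_2$ and rows $b_1,b_2$ with $b_ia_j=\delta_{ij}$.*

*Proof.* Let $I=\langle g_1,\dots,g_4\rangle$. It contains $J(f)$. By Proposition 13, it is a complete intersection whose components are among the $W_{pq}$ and have multiplicity 1. Thus $I$ is radical of degree $k^4$.

By Lemma 14, each of its components has $p\le k/2<q$, since otherwise $V(I)$ would contain a cone of codimension 3. These are all components of the radical ideal $\langle L,R\rangle$, which also has degree $k^4$. Hence $I=\langle L,R\rangle$. Comparing the parts of degree $k$, the $g_i$ form a basis of the span of the four entries of $L$ and $R$.

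By Fact 6, each $g_i$ has a singular locus of codimension at most 4. By Lemma 15, it has the form $La$ or $bR$. As the $g_i$ are a basis, there are two of each kind.

The entries of $L$ and $R$ are algebraically independent, so we may treat them as variables in $LR=g_1g_2+g_3g_4$. Setting $R=0$ shows that the two forms of the first kind are not multiplied together. This gives the displayed decomposition, with $a_1b_1+a_2b_2$ equal to the identity matrix. The matrix with columns $a_j$ is therefore inverse to the matrix with rows $b_i$. □

## 6 The lower bounds

### 6.1 Formulas and paths

Index the nonzero vectors, up to scaling, by $\mathbb K\cup\{\infty\}$:
$$r(x)=(-x,1),\quad r(\infty)=(-1,0),\qquad c(y)=(1,y)^{\mathsf T},\quad c(\infty)=(0,1)^{\mathsf T}.$$
Then $r(x)c(y)=0$ iff $x=y$. Write $M[x,y]=r(x)Mc(y)$. For finite $x,y$,
$$M[x,y]=M_{21}-xM_{11}+yM_{22}-xyM_{12}.$$
So any expression of degree at most one in each of $x$ and $y$ specifies a matrix $M$. Its coefficients of $x$, of $y$ and of $xy$ are $M[\infty,y]$, $M[x,\infty]$ and $M[\infty,\infty]$, respectively.

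For finite $z$, the matrix $c(\infty)r(z)-c(z)r(\infty)$ is the identity. Hence
$$(MM')[x,y]=M[x,\infty]\,M'[z,y]-M[x,z]\,M'[\infty,y].\tag{5}$$

**Definition 17.** Let $\Gamma\subseteq\mathbb K^2$ be a relation with finite fibres in both directions. A block $M$ is a *gadget* for $\Gamma$ if $M[x,y]$ has rank 4 exactly when $x=\infty$, or $y=\infty$, or $(x,y)\in\Gamma$.

For a gadget, $r(x)$ and $c(y)$ are tame for all finite $x$ and $y$. A *path* through $\Gamma_1,\dots,\Gamma_m$ is a sequence $x_0,\dots,x_m\in\mathbb K$ with $(x_{i-1},x_i)\in\Gamma_i$ for all $i$.

**Proposition 18.** *Let $m=2^{\Delta-1}$, and let $M_1,\dots,M_m$ be gadgets for $\Gamma_1,\dots,\Gamma_m$ on seven-wise independent tuples. Let $x,y\in\mathbb K$ and $f=(M_1\cdots M_m)[x,y]$.*

1. *A path from $x$ to $y$ yields an ANF formula of product-depth $\Delta$ for $f$. Its bottom gates compute forms $\pm M_i[\xi,\eta]$, with $\xi\in\{x_{i-1},\infty\}$ and $\eta\in\{x_i,\infty\}$.*
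2. *Suppose that an ANF formula of product-depth $\Delta$, with linear forms at its leaves, computes a nonzero multiple of $f$. Then there is a path from $x$ to $y$ such that, for every $i$, some bottom gate computes a nonzero multiple of $M_i[x_{i-1},x_i]$.*

*Proof.* For part 1, apply (5) recursively at midpoints, taking $z=x_i$ at the cut after $M_i$. All the resulting quadratic forms have rank 4, and signs can be pushed down to the leaves.

For part 2, use induction on $m$. If $m=1$, then $M_1[x,y]$ has rank at most 4, so $(x,y)\in\Gamma_1$.

If $m\ge2$, absorb the scalar into $u$ and apply Theorem 16. The columns $a_1,a_2$ are independent, so one of them, say $a_1$, is proportional to $c(z)$ for a finite $z$. Since $b_2a_1=0$, the row $b_2$ is proportional to $r(z)$. Two of the grandchildren therefore compute nonzero multiples of
$$(M_1\cdots M_{m/2})[x,z]\qquad\text{and}\qquad(M_{m/2+1}\cdots M_m)[z,y].$$
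Apply the induction hypothesis to both and concatenate the paths. □

### 6.2 The gadgets

**Lemma 19.** *There are explicit gadgets with integer coefficients for the relations*
$$\mathrm{Add}_w=\{y-x\in\{0,w\}\},\qquad \mathrm{Sq}=\{y=x^2\},\qquad \mathrm{Rt}=\{x=y^2\},$$
*where $w$ is any nonzero integer. Whenever $M[x,y]$ has rank 4, it is a sum of two products of linear forms whose coefficients are finite values among $0,\pm1,\pm w,x,y,xy$.*

*Proof.* Set $M[x,y]=(Z_1,Z_2,Z_3)\,A(x,y)\,(Z_4,\dots,Z_7)^{\mathsf T}$. The rank of this quadratic form is twice that of $A(x,y)$. For $\mathrm{Add}_w$ and $\mathrm{Sq}$, respectively, take
$$A=\begin{pmatrix}y-x&xy&0&0\\0&y-x-w&xy&0\\0&0&1&0\end{pmatrix},\qquad A=\begin{pmatrix}1&y&x&xy\\x&xy&y&0\\0&0&0&1\end{pmatrix}.$$
For finite $(x,y)$ outside the relation, $A$ has rank 3. In the second case this is seen by subtracting $x$ times the first row from the second.

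On the relation, $M[x,y]$ is one of the following forms, each of rank 4:
$$\begin{aligned}
y=x:&\quad (xyZ_1-wZ_2)Z_5+(xyZ_2+Z_3)Z_6,\\
y=x+w:&\quad Z_1(wZ_4+xyZ_5)+(xyZ_2+Z_3)Z_6,\\
y=x^2:&\quad (Z_1+xZ_2)(Z_4+yZ_5+xZ_6)+(xyZ_1+Z_3)Z_7.
\end{aligned}$$

At $(\infty,y)$, $(x,\infty)$ and $(\infty,\infty)$, the third row of $A$ is zero. For $\mathrm{Add}_w$, the first two rows are, respectively,
$$\begin{pmatrix}-1&y&0&0\\0&-1&y&0\end{pmatrix},\quad\begin{pmatrix}1&x&0&0\\0&1&x&0\end{pmatrix},\quad\begin{pmatrix}0&1&0&0\\0&0&1&0\end{pmatrix}.$$
For $\mathrm{Sq}$ they are
$$\begin{pmatrix}0&0&1&y\\1&y&0&0\end{pmatrix},\quad\begin{pmatrix}0&1&0&x\\0&x&1&0\end{pmatrix},\quad\begin{pmatrix}0&0&0&1\\0&1&0&0\end{pmatrix}.$$
All six have rank 2, and their rows give the two products. For $\mathrm{Rt}$, exchange $x$ and $y$ in the gadget for $\mathrm{Sq}$. □

From now on, $M_i$ is evaluated at the tuple $\mathbf z_i$ of (2). The form $(M_1\cdots M_m)[x,y]$ has $\binom{2m+48}{48}$ coefficients. For integer $x,y$, multiplying out computes all of them in polynomial time.

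### 6.3 The worst case

**Proof of Theorem 1.** We reduce from Subset Sum, which asks whether some subset of given positive integers $w_1,\dots,w_m$ has sum $t$. Discard the numbers exceeding $t$, and pad with copies of $t+1$ until $m=2^{\Delta-1}\ge2$. Let $M_i$ be the gadget for $\mathrm{Add}_{w_i}$, and put
$$h=(M_1\cdots M_m)[0,t],\qquad s=4^\Delta=4m^2.\tag{6}$$

Paths from 0 to $t$ correspond to solutions. If there is no solution, Proposition 18 gives $h\notin\mathcal A_\Delta$, even over the algebraic closure of $\mathbb F$. If there is a solution, the path consists of integers in $[0,t]$. Proposition 18 and Lemma 19 then give a formula of size $s$ with integer coefficients of magnitude $O(t^2m^{48})$. Setting $X_0=1$ completes a deterministic many-one reduction.

For the second assertion, run the reconstruction algorithm on this polynomial for the time allowed by the coefficient bound, and check its answer. This decides Subset Sum with bounded error. □

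**Proof of Theorem 3.** Let $m=\sqrt s/2$, so that $N=2^{m/2}$. In both parts the polynomial is $(M_1\cdots M_m)[2,2]$ with $X_0=1$.

We first show how to read path values from a bottom gate. For a given $i$ and $j\in\{4,5,6\}$, choose a rational point $P_j$ with $\mathbf z_i(P_j)=e_1+e_j$. Solving a $7\times7$ Vandermonde system gives such points with $O(\log m)$ bits. If $M_i$ is the gadget for $\mathrm{Sq}$ and $Q$ is a nonzero multiple of $M_i[x,y]$, the first row of $A$ shows that
$$y=Q(P_5)/Q(P_4),\qquad x=Q(P_6)/Q(P_4).\tag{7}$$
A bottom gate has only $4\cdot49=196$ coefficients.

For $f_s$, take $m/2$ gadgets for $\mathrm{Sq}$ followed by $m/2$ for $\mathrm{Rt}$. Squaring repeatedly and then retracing the steps gives an integer path from 2 to 2, and hence an integer formula. Every path from 2 has $x_{m/2}=2^N$. Suppose that all coefficients of a formula have at most $b$ bits. By Proposition 18(2) and (7) with $i=m/2$, the number $2^N$ has $O(b+\log m)$ bits. Thus $b=\Omega(N)$.

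For $g_s$, put the gadgets for $\mathrm{Rt}$ first. Taking positive square roots and then retracing the steps gives a formula over $\mathbb Q(2^{1/N})$. Every path from 2 satisfies $x_{m/2}^N=2$, so $x_{m/2}$ has degree $N$ by Eisenstein's criterion. By Proposition 18(2) and (7) with $i=m/2+1$, it lies in the field generated by 196 coefficients of the formula. One of these has degree at least $N^{1/196}$. □

### 6.4 The failure rate

We plant the polynomial (6) inside a much larger random formula. The following lemma shows that the surrounding formula cannot help to compute it. It is the variable-disjoint case of the argument in [GKQ14, Section 5].

**Lemma 20.** *Let $j\ge1$, and let $f_1,\dots,f_4$ be variable-disjoint forms of degree $2^j$ whose singular loci have codimension 4. Then $F=f_1f_2+f_3f_4$ has a singular locus of codimension 4. If $F\in\mathcal A_{j+1}$, then $f_1\in\mathcal A_j$.*

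*Proof.* Differentiation gives
$$\operatorname{Sing}(f_1f_2)\subseteq V(f_1,f_2)\cup\operatorname{Sing}(f_1)\cup\operatorname{Sing}(f_2),$$
and similarly for $f_3f_4$. So $\operatorname{Sing}(F)$ is the union of $V(f_1,\dots,f_4)$ and a set of codimension at least 6. The $f_i$ are irreducible by Fact 6 and are variable-disjoint, so they generate a prime ideal of codimension 4.

Suppose that $F=g_1g_2+g_3g_4$ with $g_i\in\mathcal A_j$. Every component of $V(g_1,\dots,g_4)$ has codimension at most 4 and lies in $\operatorname{Sing}(F)$. Hence $V(g_1,\dots,g_4)=V(f_1,\dots,f_4)$, and the $g_i$ form a basis of the span of the $f_i$.

A combination involving two or more of the $f_i$ has a singular locus of codimension at least 8, so it is not in $\mathcal A_j$. Thus some $g_i$ is a nonzero multiple of $f_1$. □

**Proof of Theorem 2.** Given a Subset Sum instance, construct $h$ as in (6), and write $s_0=4m^2$. Let $s$ be the least sufficiently large power of 4 such that:

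- $s\ge\max(s_0,49)$;
- $2^s$ exceeds the coefficient bound $O(t^2m^{48})$ from the proof of Theorem 1;
- $\omega(s)\ge2s_0$.

Sample an ANF formula of size $s$ in $n=2s$ variables with coefficients from $S$. Replace its leftmost subformula of size $s_0$ by $h(1,X_1,\dots,X_{48})$, and call the resulting polynomial $F$. We can evaluate $F$ efficiently. Run the algorithm on $F$ for its allotted time, and accept if its answer passes the check.

Suppose that the instance has a solution. Then $h(1,X_1,\dots,X_{48})$ has a formula $\psi$ of size $s_0$ with coefficients in $S$. The polynomial $F$ is distributed as the output of a random formula conditioned on its leftmost subformula being $\psi$. That event has probability $|S|^{-(n+1)s_0}$. The conditional failure rate is therefore at most
$$|S|^{(n+1)s_0-n\omega(s)}\le1/|S|,$$
and we accept with probability at least $\frac23(1-1/|S|)$.

Suppose that there is no solution. The $s-s_0$ random leaves, once homogenized, are linearly independent modulo $X_0,\dots,X_{48}$ with probability at least $1-s/|S|$. This follows from the DeMillo–Lipton–Schwartz–Zippel lemma applied to one minor. In that event we may regard these leaves as fresh variables.

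Each subformula of positive product-depth that avoids the planted position then has a singular locus of codimension 4, by induction using Lemma 20. So does $h$, by Proposition 13. Since $h$ has no formula of size $s_0$, applying Lemma 20 along the path to the root shows that $F$ has no ANF formula of size $s$. We reject with high probability.

We have decided Subset Sum with bounded error in time $s^{O(1)}$. If $\omega(s)=s^\varepsilon$, then $s$ is polynomial in the input length, which proves part 1.

If $\omega(s)=\log^{2+\varepsilon}s$ and the numbers have $O(m)$ bits, then
$$s=2^{O(m^{2/(2+\varepsilon)})}=2^{o(m)}.$$
The textbook reduction turns a 3CNF with $C$ clauses into $O(C)$ numbers of $O(C)$ bits. So 3SAT is decidable with bounded error in time $2^{o(C)}$. By the sparsification lemma [IPZ01], this contradicts randomized ETH. □

## 7 Conclusion

**Larger output.** Our hard instances become easy when the size may grow by a factor of 4. Does hardness in a constant number of variables persist for every constant factor? Our proof uses the fact that each grandchild has exactly half the degree of the output, and this is lost with one extra layer.

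**Approximate formulas.** Is membership in the Zariski closure of $\mathcal A_\Delta$ also NP-hard? Theorem 16 does not settle this. For a column $a$, a row $b$ and a $2\times2$ matrix $B$, we have
$$\det(ab+\epsilon B)=\epsilon\,b\operatorname{adj}(B)\,a+\epsilon^2\det B.$$
Taking $\operatorname{adj}(B)$ to be the middle half of our product gives approximate decompositions that do not come from the middle cut.
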